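# One extra item: snapshots and partial correction in structural query-by-committee

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structural query-by-committee shows an expert a snapshot that may be larger than the question it is unsure about, and lets her correct part of it. We determine how this affects the number of rounds needed to learn a ranking of $n$ items. Up to logarithmic factors, and in the worst case over priors, two-item snapshots take $n$ rounds when the target is drawn from the prior, and $n^2$ when it merely has prior mass at least $n^{-n}$. Three-item snapshots take $n^{3/2}$ rounds in both cases. In the first case the slowdown is caused by truthful corrections: a learner that throws them away is back to $n$.

## 1 Introduction

Dasgupta and Tosh [DT18] proposed *structural query-by-committee* (structural QBC) as a general method for interactive learning. It keeps a distribution over structures and shows an expert small snapshots on which that distribution is uncertain. The expert accepts each snapshot or fixes part of it. They recommend snapshots larger than a single question because these are easier for a person to respond to.

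We ask what the larger snapshot does for the *learner*. Adding one item changes the number of questions on display by a constant factor, so one might expect the number of rounds to change by a constant factor too. We show that for rankings it changes the exponent, and that it can do so in either direction. The table gives the worst-case expected number of rounds, up to logarithmic factors, with a noiseless expert, prior $\pi$ and target $g^*$.

| Snapshot and feedback | $g^*$ drawn from $\pi$ | Any $g^*$ with $\pi(g^*)\ge n^{-n}$ |
|---|---|---|
| Two items | $n$ | $n^2$ |
| Three items, partial correction | $n^{3/2}$ | $n^{3/2}$ |
| Three items, verdict only or full correction | $n$ | at most $n^{3/2}$ |

The extra item helps because it acts as a random audit of the learner's beliefs. In Section 3, we show that with three or more items per snapshot, any target is found in $\tilde O(L+n\sqrt{L+1})$ rounds, where $L=\ln(1/\pi(g^*))$. This holds however the expert chooses her corrections.

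The extra item hurts because the learner no longer decides which question gets answered. Its update accounts for what the expert said, but not for why she said it. In Section 4, we show that without this selection effect, $O(n\log^2 n)$ rounds suffice for every prior from which the target is drawn.

In Section 5, we prove the lower bounds. In particular, partial correction can be polynomially worse than both less feedback (a bare verdict) and more feedback (a full correction). Section 6 reviews related work.

## 2 Learning a ranking from snapshots

### 2.1 Queries

Let $\mathcal X$ be a set of $n$ items and $\mathcal G$ the set of linear orders on $\mathcal X$. The atomic questions are the pairs of items. The queries are the subsets of size $s$, with the uniform base distribution. We treat $s$ as a constant, and write $g(q)$ for the order that $g$ induces on $q$.

For a distribution $\pi$ on $\mathcal G$, the *uncertainty* of a pair $a$ and the total uncertainty are
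$$u(a;\pi)=\Pr_{g,g'\sim\pi}(g(a)\ne g'(a)),\qquad U(\pi)=\sum_a u(a;\pi).$$
Both are concave in $\pi$.

Starting from $\pi_0=\pi$, round $t$ of structural QBC picks a query $q_t$ with probability proportional to $\sum_{a\subseteq q_t}u(a;\pi_{t-1})$. We will use the following equivalent description.

- Draw a pair $a_t$, the *trigger*, with probability $u(a_t;\pi_{t-1})/U(\pi_{t-1})$.
- Add $s-2$ uniformly random other items, the *bystanders*, to form $q_t$.
- Independently draw $g_t\sim\pi_{t-1}$ and display $g_t(q_t)$.

### 2.2 Feedback

The expert *accepts* if $g_t(q_t)=g^*(q_t)$ and *rejects* otherwise. We consider three forms of feedback, which coincide when $s=2$.

- **Partial correction.** As in [DL17], an acceptance reveals the true order of every pair in $q_t$. A rejection reveals the true order of some pairs in $q_t$, chosen by the expert, at least one of which was displayed wrongly. Then $\pi_t$ is $\pi$ conditioned on agreement with all revealed pairs. This is the noiseless update of [DT18].
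- **Full correction.** This is the special case in which all pairs of $q_t$ are always revealed.
- **Verdict only.** The learner conditions on $g(q_t)=g_t(q_t)$ after an acceptance and on $g(q_t)\ne g_t(q_t)$ after a rejection.

We study
$$T=\min\{t:\pi_t(g^*)\ge 1/2\},\qquad L=\ln\frac1{\pi(g^*)}.$$
Each round rules out a previously possible ordering of some query, so $T\le n^s$. Under partial correction each round reveals a new pair, so there are at most $n^2$ rounds. Under the uniform prior every item must be displayed, so $T\ge n/s$. This gives the linear lower bounds in the table.

For a set of pairs $F$, let $\deg_F(x)$ be the number that contain $x$. Write $h_n=\sum_{i\le n}1/i$.

## 3 Rates for arbitrary targets

In this section $s\ge3$, the target is fixed, and the feedback takes any of the three forms. Number the items in the order of $g^*$, and let $|a|=|x-y|$ be the *length* of $a=\{x,y\}$. Let $E(g)$ be the set of pairs that $g$ gets wrong.

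### 3.1 The cost of a wrong display

Let $\epsilon_t=\pi_{t-1}(\{g:g(q_t)\neq g^*(q_t)\})$ be the probability of a rejection given $q_t$. Wrong displays use up prior mass, so there cannot be many of them.

**Lemma 1.** $\mathbb E\sum_{t\le T}\epsilon_t=O(L)$. *In particular, the expected number of rejections is $O(L)$.*

*Proof.* Let $f_t$ be the fraction of posterior mass eliminated in round $t$. Since $g^*$ survives, $\prod_t(1-f_t)\ge e^{-L}$, and hence $\sum_tf_t\le L$. It suffices to show that $\mathbb Ef_t=\Omega(\epsilon_t)$, given the past and $q_t$.

If $\epsilon_t\le1/2$, the round is accepted with probability at least $1/2$, and then $f_t=\epsilon_t$.

Suppose $\epsilon_t>1/2$. With verdicts only, a wrong ordering of mass $p$ is displayed and eliminated with probability $p$, so $\mathbb Ef_t\ge\epsilon_t^2/s!$. With corrections, call a pair in $q_t$ light if the mass erring on it is below $1/(4s^2)$. With probability at least $1/4$ the display is wrong but errs on no light pair, and then $f_t\ge1/(4s^2)$. ∎

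### 3.2 Five kinds of trigger

For rankings $g,g'$, let $F=E(g')\setminus E(g)$. If they are independent draws from $\pi_{t-1}$, then $\Pr(a\in F)=u(a;\pi_{t-1})/2$. We may therefore regard the trigger as the last entry of a triple $(g,g',a)$ drawn with probability proportional to
$$\pi_{t-1}(g)\,\pi_{t-1}(g')\,\mathbf 1(a\in F).$$
Given $g$ and $g'$, the pair $a$ is uniform in $F$.

Fix an integer $1\le K\le n$. Writing $a=\{x,y\}$, give the triple the first of these types that applies.

1. $\deg_{E(g)}(x)>K$ or $\deg_{E(g)}(y)>K$.
2. $|a|\le1000K$.
3. $|F|\ge K|a|$.
4. Both $\deg_F(x)$ and $\deg_F(y)$ exceed $128K$.
5. None of the above.

Let $N_i$ be the expected number of rounds $t\le T$ of type $i$, so that $\mathbb ET=\sum_iN_i$. Call a pair *confirmed* once it has been the trigger of an accepted round. No surviving ranking errs on a confirmed pair.

The bystanders are needed only for the first type, where they are likely to expose the errors of $g$.

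**Lemma 2.** $N_1=O(nL/K)$ *and* $N_2=O(nK+L)$.

*Proof.* Condition on the past and on $a_t=a$. We claim that type 1 has probability at most $(2n/K)\,\mathbb E\epsilon_t$.

If more than half the mass errs on $a$, then $\epsilon_t>1/2$ and the claim is trivial. Otherwise, let $p$ be the mass of rankings that are right on $a$ and have more than $K$ errors at one of its items. Since $g$ has law $\pi_{t-1}$ conditioned on being right on $a$, type 1 has probability at most $2p$. Each of these rankings errs on $q_t$ with probability at least $K/n$ over the choice of bystanders. Thus $\mathbb E\epsilon_t\ge pK/n$, proving the claim. Lemma 1 now bounds $N_1$.

At most $1000Kn$ pairs have length at most $1000K$, and each is confirmed at most once. Adding the rejected rounds bounds $N_2$. ∎

Rounds of the third type shrink the average distance between surviving rankings.

**Lemma 3.** $N_3\le\frac18\mathbb ET+O\big((n/K)(L+\log n)\log n\big)$.

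*Proof.* Let $\Phi_t=\sum_{g,g'}\pi(g)\pi(g')|F|$, where the sum is over rankings that survive round $t$. This is nonincreasing, and $\Phi_0\le n^2$. For $t<T$, the terms with $g=g^*$ give $\Phi_t\ge e^{-2L}$.

An acceptance in round $t$ removes at least a fraction $\rho_t(a_t)$ of $\Phi_{t-1}$, where
$$\rho_t(a)=\frac{\mathbb E\big[|F|\,\mathbf 1(a\in F)\big]}{\mathbb E|F|}\le 1$$
and the expectations are over independent $g,g'\sim\pi_{t-1}$. So the sum of $\rho_t(a_t)$ over accepted rounds $t\le T$ is at most $2L+2\ln n+1$. By Lemma 1, the sum over all rounds $t\le T$ has expectation $O(L+\log n)$.

Given the past, let $\mu(a)$ be the probability that round $t$ has type 3 and trigger $a$, and let $P=\sum_a\mu(a)$. Then $\rho_t(a)\ge K|a|\mu(a)$. By Cauchy–Schwarz and $\sum_a1/|a|\le nh_n$,
$$\mathbb E\rho_t(a_t)\ \ge\ K\sum_a|a|\,\mu(a)^2\ \ge\ \frac{KP^2}{nh_n}.$$
Now use $P\le\frac18+2P^2$ and sum over rounds. ∎

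In the remaining types, $g'$ has moved an item a long way while disturbing little else. It cannot do this to an item with many confirmed comparisons, since the items it was compared with would have to move as well.

**Lemma 4.** $N_4\le\frac18\mathbb ET$ *and* $N_5=O(nK\log n+L)$.

*Proof.* Fix the past and $g,g'$, and suppose $a=\{x,y\}\in F$ has type 4. For each $v$ strictly between $x$ and $y$, transitivity forces $g'$ to err on $\{x,v\}$ or $\{v,y\}$. At most $2K$ of these pairs lie in $E(g)$, so
$$\deg_F(x)+\deg_F(y)\ \ge\ |a|-1-2K\ \ge\ |a|/2\ >\ |F|/(2K).$$
One item of $a$ thus has degree above $|F|/(4K)$, and there are at most $8K$ such items. The other has degree above $128K$, and there are at most $|F|/(64K)$ of those. So at most $|F|/8$ pairs of $F$ have type 4, which bounds $N_4$.

Call $\{x,v\}$ *fresh for $x$* if there are at most $129K$ confirmed pairs $\{x,w\}$ with $w$ on the same side of $x$ as $v$ and $|w-x|<2|v-x|$. For a given item, side and range of lengths $[2^k,2^{k+1})$, at most $129K+1$ pairs can be confirmed while fresh. By Lemma 1, the expected number of rounds whose trigger is fresh for one of its items is $O(nK\log n+L)$.

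It remains to show that $F$ contains at most six times as many pairs of type 5 as fresh pairs. Each pair of type 5 can be written $\{x,y\}$ with $\deg_F(y)\le128K$. Assign it to $x$ and to the side of $x$ on which $y$ lies.

Fix an item $x$ and a side, and let $\{x,y\}$ be the longest pair assigned to them, of length $\ell>1000K$. Then at most $\ell$ pairs are assigned to them. Since $g'$ errs on $\{x,y\}$ and has at most $129K$ errors at $y$, it errs on $\{x,w\}$ for all but $129K$ of the items $w$ strictly between $x$ and $y$. This has two consequences.

- At most $129K$ of these pairs are confirmed. So every $\{x,v\}$ on this side with $|v-x|\le\ell/2$ is fresh for $x$.
- All but $130K$ of these pairs lie in $F$, because $g$ has at most $K$ errors at $x$.

Hence $F$ contains at least $\lfloor\ell/2\rfloor-130K\ge\ell/3$ pairs on this side that are fresh for $x$. Summing over items and sides counts each fresh pair at most twice. ∎

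Together, these lemmas give our first rate.

**Theorem 5.** *Let $s\ge3$. For every prior, target and expert, and each of the three forms of feedback,*
$$\mathbb ET=O\Big(L+n\log n\,\sqrt{L+\log n}\Big).$$

*Proof.* Take $K=\lceil\sqrt{L+\ln n}\,\rceil$. If $K\le n$, add the bounds of Lemmas 2–4 and rearrange. If $K>n$, note that at most $n^2\le nK$ rounds are accepted, and apply Lemma 1. ∎

When $\pi(g^*)\ge n^{-n}$, the bound is $O((n\log n)^{3/2})$. The same holds when $g^*\sim\pi$, by Jensen's inequality and $\mathbb EL\le\ln n!$.

## 4 Rates when the posterior is correct

Now let $g^*\sim\pi$. Call the procedure *calibrated* if the feedback includes the verdict and $\pi_t$ is the conditional law of $g^*$ given the whole history. This holds when $s=2$, with verdicts only, and with full correction. It can fail under partial correction, where the identity of the revealed pairs is evidence that the update ignores.

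We will track the uncertainty around each item separately. For independent $g,g'\sim\pi$, let $D$ be the set of pairs on which they differ. Set $\eta=n^{-s-1}$ and
$$W_x(\pi)=\eta+\mathbb E\deg_D(x),\qquad \rho_x(a)=\frac{\mathbb E[\deg_D(x)\,\mathbf 1(a\in D)]}{W_x(\pi)}.$$
Since $W_x=\eta+\sum_{a\ni x}u(a)$, it is concave in $\pi$. The next lemma says that the trigger accounts for a good share of the uncertainty around one of its items.

**Lemma 6.** *If $U(\pi)\ge n\eta$ and $a$ is drawn with probability $u(a)/U$, then* $\mathbb E\sum_{x\in a}\rho_x(a)\ge1/(24h_n)$.

*Proof.* Let $|a|_g$ be the difference of the ranks of the two items of $a$ under $g$. If $a=\{x,y\}\in D$, transitivity gives
$$\deg_D(x)+\deg_D(y)\ge\max(|a|_g,|a|_{g'}).$$
Let $I_{x,a}$ indicate that $a\in D$ and that $x\in a$ has degree at least that of the other item of $a$.

Given $a\in D$, one of $g,g'$ gives the more probable answer to $a$ (break a tie arbitrarily). Its conditional law is pointwise at most twice $\pi$. Thus, summing over pairs with $u(a)>0$,
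$$\sum_{a\ni x}\frac1{u(a)}\,\mathbb E\frac{I_{x,a}}{\deg_D(x)}\ \le\ 4\,\mathbb E_{g\sim\pi}\sum_{a\ni x}\frac1{|a|_g}\ \le\ 8h_n.$$
Also $U\le\sum_{x}\sum_{a\ni x}\mathbb EI_{x,a}$ and $\sum_xW_x\le3U$. By Cauchy–Schwarz,
$$U^2\le\Big(\sum_{x,\,a\ni x}\frac{u(a)}{W_x}\mathbb E[I_{x,a}\deg_D(x)]\Big)\Big(\sum_{x,\,a\ni x}\frac{W_x}{u(a)}\mathbb E\frac{I_{x,a}}{\deg_D(x)}\Big)\le24h_nU\sum_{x,\,a\ni x}u(a)\rho_x(a).$$
Dividing by $24h_nU^2$ gives the lemma. ∎

With $H$ denoting entropy in nats, define the concave potential
$$\Psi(\pi)=2\,s!\,H(\pi)+\sum_x\ln W_x(\pi).$$

**Lemma 7.** *If the procedure is calibrated and $U(\pi_{t-1})\ge n\eta$, then round $t$ decreases $\Psi$ by at least $1/(48\,s!\,h_n)$ in expectation.*

*Proof.* Given the trigger, query and display, $\pi_t$ has mean $\pi_{t-1}$. By concavity, no term of $\Psi$ increases in expectation, and information beyond the verdict only adds to the expected decrease. So we may assume that only the verdict is observed.

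Fix $a_t$ and $q_t$. The most probable ordering of $q_t$ has some mass $1-\epsilon\ge1/s!$, and it is displayed with that probability. Suppose it is. The verdict then lowers $H$ in expectation by the binary entropy of $\epsilon$, which is at least $2\epsilon(1-\epsilon)\ge2\epsilon/s!$.

Fix $x\in a_t$, and let $w_0$ and $w_1$ be the factors by which $W_x$ changes on acceptance and on rejection. Then
$$(1-\epsilon)w_0+\epsilon w_1\le1,\qquad(1-\epsilon)^2w_0\le1-\rho_x(a_t).$$
The first inequality is concavity. The second holds because two rankings that differ on $a_t$ cannot both survive an acceptance. Together they give $(1-\epsilon)w_0\le1-\rho_x(a_t)+\epsilon$. Using $\ln w_0\le w_0-1$ and $\ln w_1\le w_1/2$,
$$(1-\epsilon)\ln w_0+\epsilon\ln w_1\ \le\ \tfrac12(1-\epsilon)w_0-\tfrac12+\epsilon\ \le\ -\tfrac12\rho_x(a_t)+\tfrac32\epsilon.$$
The entropy term of $\Psi$ falls by at least $4\epsilon$, which covers the $\frac32\epsilon$ for both items of $a_t$. So with this display, $\Psi$ falls by at least $\frac12\sum_{x\in a_t}\rho_x(a_t)$ in expectation. Lemma 6 finishes the proof. ∎

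**Theorem 8.** *Let $s\ge2$ and $g^*\sim\pi$. If the procedure is calibrated, then $\mathbb ET=O(n\log^2n)$ for every prior $\pi$.*

*Proof.* Let $T'$ be the first time that $U(\pi_t)<n^{-s}$, running past $T$ if necessary. Since $|\Psi|=O(n\log n)$, Lemma 7 gives $\mathbb ET'=O(n\log^2n)$.

Given the history at time $T'$, the expectation of $1-\pi_{T'}(g^*)$ is $1-\sum_g\pi_{T'}(g)^2\le U(\pi_{T'})$. By Markov's inequality, $\Pr(T>T')\le2n^{-s}$. As $T\le n^s$, we get $\mathbb ET\le\mathbb ET'+2$. ∎

## 5 Lower bounds

In this section $s\in\{2,3\}$, the feedback is partial correction, and $n\to\infty$. We use one fixed expert, who knows nothing about the prior. On a rejection, she lists the snapshot in her own order and reveals the first consecutive pair that the display has reversed.

### 5.1 A trap

We first build a distribution that keeps the learner checking pairs that teach it little. Let $\delta=n^{-10}$ and let $K=K(n)\to\infty$. Set $M=0$ if $s=2$ and $M=K^2$ if $s=3$, and assume $K,M\le n/60$.

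Designate $N\ge n/3$ items as the *back*, with $N$ divisible by $4K$, and call the others the *front*. Fix a true order on the back and cut it into consecutive blocks of size $4K$. Name the items of a block so that their true order is
$$x_{2K},\dots,x_1,\ y_{2K},\dots,y_1.$$
Within a block, $\{x_i,y_k\}$ is a *cross pair of class $i-k$*. The other pairs within a block are *side pairs*.

Let $P_j(S)$ be the set of cross pairs of class $j$, in all blocks, that avoid a set of items $S$. This is a matching. For $0\le j\le K$ it has at least $N/4-|S|$ pairs.

A *state* $(j,S,d)$ consists of a level $0\le j\le K$, a set $S$ of back items, and a defect $d\in P_j(S)\cup\{\text{none}\}$. It keeps the blocks in their true order and arranges each block as follows.

- List the $x$'s and the $y$'s by increasing index, interleaved so that $x_i$ precedes $y_k$ exactly when $i-k\le j$. The pairs of class $j$ and $j+1$ are now adjacent.
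- Swap the pair $d$, if it lies in this block.
- Move the $x$'s in $S$ to the start of the block and the $y$'s in $S$ to its end, each in true order.

The *trap* $\theta$ gives state $(j,S,d)$ probability proportional to $\delta^{j+2|S|}$.

A learner that believes $\theta$ tests the possible defects one at a time, level by level. This takes about $NK$ rounds. In about $K^2$ of them the bystander exposes an error, which the learner explains by adding one item to $S$.

To make this precise, suppose that every ranking in the support of $\pi$ puts the back last, and that $g^*$ puts the back in its true order. Every trigger then lies within the front or within the back, and we speak of *front rounds* and *back rounds*. Since $s\le3$, a round of one kind reveals no pair within the other part.

Let $z_t$ be the probability under $\theta$ of agreeing with all back pairs revealed by time $t$, and let $\theta_t$ be the corresponding conditional distribution. A back round $t$ is *trapped* if the marginal of $\pi_{t-1}$ on the back is within total variation distance $\delta^2$ of $\theta_{t-1}$.

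**Lemma 9.** *We have $U(\theta)=O(1)$. Moreover, with probability $1-o(1)$, the following holds for all $t$. If the first $t$ rounds include at most $NK/20$ back rounds, all of them trapped, then*
$$z_t\ge\delta^{K+2M+1},\qquad U(\theta_t)\ge\delta,\qquad\theta_t(\text{true order})\le1/4.$$

The proof is in the appendix. It leads directly to lower bounds for a fixed target.

**Theorem 10.** *There are priors and targets for which, with probability $1-o(1)$:*

(a) *for $s=2$, we have $L\le n\ln n$ and $T=\Omega(n^2)$;*

(b) *for $s=3$ and any given $K\to\infty$ with $K^2\le n/60$, we have $L\le30K^2\ln n$ and $T=\Omega(nK)$.*

*Proof.* In (a), take $K=\lfloor n/60\rfloor$. In both cases let $N=4K\lfloor n/(4K)\rfloor$ and fix the order of the front. The prior chooses $g^*$ with probability $\delta^{K+2M+4}$, and otherwise draws the back from $\theta$. This gives the stated bounds on $L$.

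While the conclusion of Lemma 9 holds, the first component has posterior weight at most $2\delta^3$. So $\pi_t(g^*)<1/2$ and the next round is trapped. By induction, $T\ge NK/20$. ∎

Part (b) shows that the $n\sqrt L$ in Theorem 5 is right, up to logarithmic factors, for all $L$ up to order $n\log n$.

### 5.2 Corrections that lead into the trap

If the target is drawn from the prior, Theorem 8 shows that a calibrated learner is unlikely to be caught for long in this way. We now show that partial corrections can supply the evidence needed to catch it. Let $s=3$ and
$$K=\Big\lfloor\frac{\sqrt n}{\ln^4n}\Big\rfloor,\qquad N=4K\Big\lceil\frac n{12K}\Big\rceil,\qquad\gamma=\frac1{\ln^2n},\qquad m=\frac n{\ln^4n}+O(1).$$
The front consists of $m$ *floaters* and two *walls* of equal size $B=(1/3-o(1))n$. The wall items have a fixed order, with the first wall before the second. Each floater occupies slot 0 (before both walls), slot 1 (between them) or slot 2 (after both). Floaters in the same slot are ordered by a fixed numbering.

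The prior is a mixture of two components.

- **Main component**, of weight $1-1/n$. The slots are i.i.d. with probabilities $(\frac12-\gamma,\,2\gamma,\,\frac12-\gamma)$, and the back is in true order.
- **Decoy**, of weight $1/n$. The slots are i.i.d. with probabilities $(\frac{1-\delta^2}2,\,\delta^2,\,\frac{1-\delta^2}2)$, and the back is drawn independently from $\theta$.

From now on we condition on $g^*$ coming from the main component.

The trigger of a front round always contains a floater. A floater is *seen* once it has appeared in a front round. A front round is *crowded* if it contains at least two floaters, and those floaters are then called *tangled*. Any other front round is a *first round* if its floater was unseen, and a *repeat* otherwise.

A first round leaves its floater with a set of possible slots, which never includes both 0 and 2. Let $r$ be the probability of this set under the decoy, divided by its probability under the main component. Then $\delta^2\le r\le2$. For a true likelihood ratio, $\mathbb E\ln r$ could not be positive. Here it is.

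**Lemma 11.** *Given the past, and given that the next round is a first round, $\mathbb E\ln r\ge\gamma/3$ for large $n$.*

*Proof.* The expert's response depends only on the display and on $g^*(q_t)$. So the true slot of an unseen floater is independent of the past and of the current display. The display puts the floater in slot 1 with probability at most $2\gamma$.

If the snapshot meets only one wall, the round reveals on which side of that wall the floater lies. Then $-\mathbb E\ln r$ is the relative entropy between coins of bias $\frac12-\gamma$ and $\frac12(1-\delta^2)$, which is $O(\gamma^2)$.

With probability at least $1/4$, the snapshot meets both walls. There are then three cases.

- The true slot is 0 or 2. Whether the expert accepts or corrects, she reveals the slot, and $r=(1-\delta^2)/(1-2\gamma)$.
- The true slot is 1 and the displayed slot is not. Two slots remain, and $r\ge1/(1+2\gamma)$.
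- Both slots are 1. This has probability at most $4\gamma^2$, and $r\ge\delta^2$.

The first case has probability $1-2\gamma$. So on these snapshots $\mathbb E\ln r\ge2\gamma-O(\gamma^2\ln n)=(2-o(1))\gamma$. ∎

Call a round an *accident* if it is a repeat whose floater is not tangled, or a back round that occurs while some floater is unseen. Let $R_t$ be the probability of the revealed front pairs under the decoy, divided by their probability under the main component.

**Lemma 12.** *With probability $1-o(1)$, the following holds for all $t$. If the first $t$ rounds contain no accident and $k\ge n^{1/4}$ front rounds, then $k\le2m$ and $\ln R_t\ge\gamma k/10$.*

*Proof.* Two rankings can differ on a pair of floaters only if they differ on the slot of one of them. In that case they differ on at least $B$ pairs joining that floater to a wall. So the total uncertainty of floater–floater pairs is at most $m/B$ times that of floater–wall pairs. Allowing for the bystander, each front round is crowded with conditional probability at most $m/B+m/(n-2)\le5m/n$.

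Let $c$ and $f$ count the crowded rounds and first rounds among the first $k$ front rounds. With probability $1-o(1)$:

- $c\le10km/n$ whenever $k\ge n^{1/4}$, by the Chernoff bound;
- the sum of $\ln r$ over first rounds is at least $\gamma f/4$ whenever $f\ge n^{1/4}/2$, by Lemma 11 and Azuma's inequality with increments $O(\log n)$.

Every front round that is not crowded settles its floater's position relative to a wall for which this was still open. So each floater has at most two such rounds. In the absence of accidents there are thus at most $6c$ repeats, and $m\ge f\ge k-7c\ge k/2$.

In the absence of accidents, $R_t$ also factorizes. Each seen, untangled floater contributes its value of $r$. The tangled floaters, of which there are at most $3c$, jointly contribute at least $(\delta^2)^{3c}$. Since $r\le 2$,
$$\ln R_t\ \ge\ \frac{\gamma f}4-3c\ln\frac2{\delta^2}\ \ge\ \frac{\gamma k}8-O\Big(\frac k{\ln^3n}\Big)\ \ge\ \frac{\gamma k}{10}.\qquad∎$$

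We can now complete the table.

**Theorem 13.** *Let $s=3$, with partial correction. There is a prior $\pi$ such that, for $g^*\sim\pi$, with probability $1-o(1)$,*
$$T=\Omega\big(n^{3/2}/\log^4n\big).$$

*Proof.* Use the prior above. The posterior weight of the main component satisfies
$$w_t\le\frac n{R_tz_t}.$$
Two observations will limit the chance of an accident. First, each unseen floater contributes at least $n/4$ to $U(\pi_t)$ through its pairs with the walls, and while one exists, $\pi_t(g^*)<1/2$. Second, the decoy's posterior fixes the slot of a seen, untangled floater except with probability $O(\delta^2)$, as long as there has been no accident. So when $w_t\le\delta^2$, the pairs joining such floaters to the walls have total uncertainty $O(n^2\delta^2)$.

We follow the process until an accident occurs or the conclusion of Lemma 9 or 12 fails.

*The first $\lceil n^{1/4}\rceil$ rounds.* Here $U(\pi_t)\ge mn/8$. An accident needs a trigger that lies within a block or contains a seen floater. There are $O(n^{3/2})$ such pairs, so the total probability of an accident is $O(n^{3/4}/m)=o(1)$.

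*From then until every floater is seen.* There have been no back rounds, so $z_t=1$, and Lemma 12 gives $w_t\le\delta^2$. The triggers that can cause an accident have total uncertainty $U(\theta)+O(n^2\delta^2)=O(1)$, out of at least $n/4$. This stage has at most $2m+1$ rounds, so the probability of an accident is $O(m/n)=o(1)$.

*Afterwards.* There have been at least $m/3$ front rounds, so $\ln R_t=\Omega(n/\ln^6n)$. Suppose there have been at most $NK/20$ back rounds, all trapped. Lemma 9 gives $\ln(1/z_t)=O(n/\ln^7n)$, so again $w_t\le\delta^2$. It follows that $\pi_t(g^*)<1/2$, and that the next round is trapped if it is a back round. By concavity, $U(\pi_t)\ge(1-w_t)U(\theta_t)\ge\delta/2$. The next round is therefore an accident with probability $O(n^2\delta)$, which sums to $o(1)$ over at most $n^2$ rounds.

Thus $T\ge NK/20$ with probability $1-o(1)$. ∎

With the same prior and the same expert, a learner that keeps only her verdicts finishes in $O(n\log^2n)$ expected rounds, by Theorem 8. It also keeps the guarantee of Theorem 5 against a wrong prior.

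## 6 Related work

**Query-by-committee.** QBC is due to Seung, Opper and Sompolinsky [SOS92]. Freund et al. [FSST97] analyzed it for targets drawn from the prior, assuming a lower bound on information gain. The rate in [DT18] assumes a lower bound on shrinkage, and also that the expert picks atoms at least as informative as average. Theorems 5 and 8 need none of these lower bounds or restrictions on the expert's choice of correction, although unlike [DT18] we do not treat noise.

The light-pair argument in Lemma 1 is adapted from the consistency proof in [DT18]. The potential in Lemma 3 and the quantities $\rho$ come from the average splitting analysis of [TD17, TH19], which concerns a different querying rule.

**Partial correction.** The feedback model is due to Dasgupta and Luby [DL17], who use random snapshots. They show that the expert's choices can slow learning by a factor proportional to the number of atoms in a snapshot. In Theorem 13 there are three atoms, and the slowdown is nearly $\sqrt n$.

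It is well known that conditioning on a true report can give the wrong posterior when one ignores how the report was selected. The Monty Hall problem is the standard example; see [HR91, GH03]. Section 5.2 shows that this error can accumulate enough to change the exponent of a learning algorithm.

**Learning rankings.** Algorithms designed for the purpose learn a ranking with $O(n\log n)$ comparisons or counterexamples; for the latter, see [EK17, AMM26]. Our results concern what the general-purpose algorithm does. The relation between inversions and displacement goes back to [DG77], and weighting pairs inversely to their length appears in [ABE14].

Our lower bounds use specially built priors and at most one bystander. Theorem 5 holds for every fixed $s\ge3$, but we do not know the exact exponents for $s\ge4$, or for hierarchical clusterings.

## Appendix A Deferred proof

### A.1 Proof of Lemma 9

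Define the *key* of a side pair to be its truly earlier item if it consists of $x$'s, and its truly later item if it consists of $y$'s. State $(j,S,d)$ is right on all pairs between blocks. Within a block:

- it is right on a side pair exactly when the key is in $S$;
- it is right on a cross pair exactly when the pair meets $S$, or has class at most $j$ and is not $d$.

Let $S_t$ be the set of keys of revealed side pairs. Let $j_t$ be the maximum of $0$ and the classes of the revealed cross pairs that avoid $S_t$. We will maintain the invariant
$$|S_t|\le M,\quad j_t\le K,\quad\text{and all pairs in }P_i(S_t)\text{ are revealed for }0\le i<j_t.\tag{$*$}$$
It holds initially and is unaffected by front rounds.

Suppose $(*)$ holds after at most $NK/20$ back rounds. Then $|P_i(S_t)|\ge N/4-M\ge N/5$ for $0\le i\le K$. Each round reveals at most three pairs, so in fact $j_t\le3K/4$. Let $D_t$ be the set of unrevealed pairs in $P_{j_t}(S_t)$.

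**The surviving states.** Every surviving state has $S\supseteq S_t$. Divide all weights by $\delta^{j_t+2|S_t|}$. There are at most $n$ choices of defect, and the survivors fall into four groups.

1. The *leading* states $(j_t,S_t,d)$ with $d\in D_t\cup\{\text{none}\}$. Each has weight $1$.
2. The states $(j_t+1,S_t,d)$. All of them survive, and each has weight $\delta$.
3. Other states with $j\ge j_t$. Their total weight is at most $n\big[(1+\delta^2)^n/(1-\delta)-1-\delta\big]=O(n^2\delta^2)$.
4. States with $j<j_t$. Here $S$ must meet every revealed cross pair of class above $j$.

Consider the last group. If $j\le j_t-2$, or if $D_t$ is empty, then $S\setminus S_t$ must cover a matching of size at least $N/5$. Such states have total weight $O\big(n\delta^{-K}(n\delta^2)^{N/5}\big)=O(\delta^2)$, since $K\le N/20$. Otherwise $j=j_t-1$ and $D_t$ is nonempty. The definition of $j_t$ then forces $S\ne S_t$, and these states have total weight $O(n^2\delta)$.

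The leading states therefore carry mass $1-O(n^2\delta)$ under $\theta_t$. They err on $P_{j_t+1}(S_t)$, so $\theta_t(\text{true order})=o(1)$. The total unnormalized weight of all states is at most $2n$, so $z_t\ge\delta^{K+2M+1}$. Two leading states differ on at most two pairs, so $U(\theta_t)=O(1)$, and in particular $U(\theta)=O(1)$.

**The next trigger.** If $D_t$ is nonempty, the leading states differ only on $D_t$. These pairs have total uncertainty $\Omega(1)$, and all others together have $O(n^4\delta)$.

If $D_t$ is empty, the states in groups 1 and 2 differ only on $P_{j_t+1}(S_t)$. Each of these pairs has uncertainty at least $(2-o(1))\delta$, and all others together have $O(n^4\delta^2)$.

In both cases $U(\theta_t)\ge\delta$, and the estimates survive a perturbation of $\delta^2$ in total variation. Call the next back round *regular* if its display orders the back as a leading state does, and its trigger lies in $D_t$ (or in $P_{j_t+1}(S_t)$, when $D_t$ is empty). A trapped round is regular with probability $1-O(n^4\delta)$.

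**Regular rounds preserve the invariant.** We claim that a regular round reveals no cross pair avoiding $S_t$, except possibly its trigger $\{x,y\}$. Here $x$ is truly earlier than $y$, and the two are adjacent in the display.

The claim is immediate unless there is a bystander $v\notin S_t$ in the same block. In that case the snapshot contains a wrong side pair and is rejected. There are three possibilities.

- If $v$ is in the half of $x$, the side pair comes first in the expert's list, and she reveals it.
- If the true order is $x,y,v$, she reveals the trigger or the side pair.
- If the true order is $x,v,y$, the display puts $v$ after $y$, and hence after $x$ by adjacency. So $\{x,v\}$ is right, and she reveals the side pair.

This proves the claim. It follows that $j_{t+1}\le j_t$ if $D_t$ is nonempty, and $j_{t+1}\le j_t+1\le K$ otherwise. Since $S_{t+1}\supseteq S_t$, the last two parts of $(*)$ persist.

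Finally, an accepted regular round adds nothing to $S_t$. A rejected one adds at most one item, and only if the bystander lies in the trigger's block. This never happens for $s=2$. For $s=3$ it has conditional probability at most $4K/n$, so the expected number of occurrences in $NK/20$ back rounds is at most $K^2/5$. By the Chernoff bound, there are at most $M=K^2$ of them with probability $1-o(1)$.

A union bound over at most $n^2$ rounds bounds the chance of an irregular trapped round by $O(n^6\delta)=o(1)$. This completes the induction. ∎
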